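# The Minimax Rate of Reranking with Uneven Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reranker selects one item from a list of $k$ candidates and is judged by the true rank of that item. Shen and Joshi (2005) weighted the differences between ranks by a margin function. They asked which margin function is desirable in theory, and what a tight bound for reranking would be. We read the margin function as the cost of a selection and answer both questions for data that need not be separable. For every margin function $g(i,j)=u_i-u_j$, every list length, every dimension $d\ge3$ and every sample size $n$, we determine the minimax excess risk up to a universal constant. For gains $u_j$ decreasing to zero, the rate $\sqrt{d/n}$ of binary classification is attainable on arbitrarily long lists if and only if $\sum_j u_j/j$ converges. The reciprocal margins of Shen and Joshi satisfy this condition, and the logarithmic discount just fails it. The upper bound holds for every class of score functions whose pairwise comparisons have VC dimension $d$, and the lower bound holds already for linear functions. Learners that must return a score function from the class gain nothing from uneven margins in the worst case.

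**Keywords:** reranking, uneven margins, minimax rate, agnostic learning, shortlist

## 1. Introduction

Many systems for parsing, translation and text generation work in two stages. A generator proposes $k$ candidates, and a trained reranker keeps one of them. The second best candidate is usually almost as useful as the best, while the five hundredth is not. The task therefore differs both from multiclass classification and from recovering the whole order.

Shen and Joshi (2005) expressed this difference through a margin function $g(i,j)$, which says how much it matters to prefer rank $i$ to rank $j$. They used $g(i,j)=1/i-1/j$ and left two questions open. Their Section 3.4 asks which margin function is theoretically desirable. Their Section 6.1 asks for a tight bound for reranking, and suggests the growth function of ranking as a tool.

The growth function gives excess risk $O(\sqrt{d\ln k/n})$ for $n$ training lists in dimension $d$. This bound is the same for all normalized margin functions, so it cannot distinguish between them. We show that the true rate is governed by the product

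$$
\Big(\frac1k\sum_{j=1}^k g(1,j)\Big)\cdot\Big(\sum_{j=1}^k\frac{g(j,k)}{j}\Big). \tag{1}
$$

For large $n$, the minimax excess risk is the square root of $d/n$ times (1), up to a universal constant. For general $n$, one omits from the second sum the ranks whose gain is below the accuracy being sought, and caps the answer at the loss of a random selection. Theorem 1 gives the precise statement. There is no logarithmic gap between the upper and lower bounds.

Section 2 reviews earlier results, and Section 3 explains informally where (1) comes from. Section 4 defines the model and Section 5 gives the algorithms. The theorems are stated in Section 6 and applied to particular margin functions in Section 7. Their proofs are in the Appendix.

## 2. Previous works

### 2.1. Bounds for ranking and reranking

Har-Peled, Roth, and Zimak (2002) bounded the growth function of linear rankers, and Collins (2004) gave margin bounds for parse reranking. Both kinds of bound grow with the number of candidates. Uniform convergence also covers direct optimization of the evaluation metric, as in Och (2003), with the rate $\sqrt{d\ln k/n}$.

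Tewari and Chaudhuri (2015) obtained bounds free of the list length for certain Lipschitz surrogate losses. The quality of the selected item is discontinuous in the scores and is not such a loss. Wang et al. (2013) classified the discounts of NDCG according to whether the measure can distinguish two fixed rankers. Their question concerns evaluation rather than learning.

### 2.2. Learning with many labels

If only the best item has any value, reranking is multiclass classification. Daniely and Shalev-Shwartz (2014) showed that linear multiclass predictors can be learned with no dependence on the number of labels. They also showed that empirical risk minimization can be suboptimal, and that some classes require improper learners. Cohen et al. (2025) and Pabbaraju (2026) determined the agnostic multiclass rate up to logarithmic factors, and Li et al. (2026) refined it for small optimal error. These results concern one margin function, best versus rest.

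Hanneke et al. (2026) allow a bounded number of correct answers. They use a different benchmark, and their constants depend on that number. Erez et al. (2026) study sparse rewards under bandit feedback. We know of no earlier result that determines how the rate depends on a graded profile of rewards.

We borrow three ideas from this literature. Building a finite pool of predictors by running a realizable learner on subsamples is due to Hopkins et al. (2022). Turning the pool into a short list of labels by multiplicative weights is due to Cohen et al. (2025). Our realizable learner adapts the analysis of bagging by Montasser (2026); see also Altabaa, Lafferty, and Montasser (2026).

Uniform convergence on a single shortlist costs the logarithm of its length, which is too much for our purpose. The new steps are a comparison across nested shortlists, which produces the sum in (1), and a lower bound that charges for every term of that sum.

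## 3. Ranks and margins

This section is motivation only. The proofs do not depend on it.

### 3.1. Margins as costs

Shen and Joshi require the scores of the items of ranks $i<j$ to differ by more than $g(i,j)\tau$, where $\tau$ is a learning margin. If a score function selects the item of rank $j>1$, it violates the constraint for the pair $(1,j)$ by at least $g(1,j)\tau$. The largest violation, divided by $\tau$, thus bounds $g(1,j)$. We take $g(1,j)$ itself as the loss. Equivalently, we write $g(i,j)=u_i-u_j$ and call $u_j$ the gain of rank $j$, with $u_1=1$ and $u_k=0$.

### 3.2. The price of deep ranks

One might expect the ranks near $j$ to contribute a variance of order $u_j^2$. They can contribute much more. Consider a list with $j$ safe items of gain about $u_j$, and one risky item that is either the best or the worst. The choice is hard when the risky item is best with probability about $u_j$. Its variance is then of order $u_j$.

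Such hard choices can be made independent of one another. With three features, a list containing $2^{i-1}$ safe items can make the choice depend on the $i$th binary digit of a single weight. Every doubling of the depth therefore adds one more bit to learn. The total variance is of order $u_1+u_2+u_4+\cdots$, which is comparable to $\sum_j u_j/j$.

The first factor of (1) matters when most ranks are nearly as good as the best. In that case a random selection already loses little.

## 4. Models for reranking

### 4.1. Problem definition

**Cluster.** A cluster $c=(x_1,\dots,x_k)$, $k\ge2$, is a list of items from a set $\mathcal X$.

**Gain.** Fix a profile $1=u_1\ge\dots\ge u_k=0$. The ranks in a cluster form a permutation $y$ of $\{1,\dots,k\}$, and position $j$ has gain $v_j=u_{y_j}$. An example is a pair $z=(c,v)$.

**Selector.** A selector $h$ maps each cluster to a position, possibly at random. Its value under a distribution $P$ of examples is $V(h)=\mathbb E\,v_{h(c)}$.

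**Score function.** Let $\mathcal F$ be a class of functions $\mathcal X\to\mathbb R$. Each $f\in\mathcal F$ orders the positions of a cluster by decreasing score, with ties going to the earlier position. We write $f[c,A]$ for the first position in this order within a nonempty set $A$, and $f[c]$ for the first overall. The value of the selector $c\mapsto f[c]$ is $V(f)$.

**Dimension.** The dimension of $\mathcal F$ is the VC dimension of the family of sets $\{(x,x'):f(x)\ge f(x')\}$, $f\in\mathcal F$. Linear functions on $\mathbb R^d$ have dimension $d$, since these sets are homogeneous halfspaces in $x-x'$.

**Learning.** A learner receives $n$ independent examples from $P$ and returns a selector $\hat h$. Its excess risk is $\sup_{f\in\mathcal F}V(f)-\mathbb E V(\hat h)$. The learner is *proper* if it always returns $c\mapsto f[c]$ for some $f\in\mathcal F$.

No assumption is made on the joint distribution of items and ranks within a cluster.¹

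### 4.2. The critical accuracy

Define

$$
\rho=1-\frac1k\sum_{j=1}^k u_j,\qquad K(\alpha)=\sum_{j:\,u_j\ge\alpha}\frac{u_j}{j}\quad(0<\alpha\le1),
$$

$$
\varepsilon^*=\max\{\alpha\in(0,\rho]:\ n\alpha^2\le d\rho K(\alpha)\}. \tag{2}
$$

The maximum exists because $K$ is left-continuous and at least 1. The number $\rho\ge1/k$ is the loss of the uniformly random selector. For small $\alpha$, the product $\rho K(\alpha)$ equals (1).

## 5. Shortlist algorithms

In this section $\mathcal F$ has dimension at most $d$, and $n\ge d\ge1$. The algorithms accept clusters of any finite length and any gains in $[0,1]$.

### 5.1. Learning one shortlist

Call a sequence of pairs $(c_i,j_i)$ *realizable* if some $f\in\mathcal F$ has $f[c_i]=j_i$ for all $i$. Fix one such function for every finite realizable set of pairs.

Given a realizable sequence $T$, draw a uniformly random subset $B$ of its indices, and let $f_B$ be the function fixed for the corresponding set of pairs. The selector $\mathrm{Vote}(T)$ returns the position $j$ such that, for every $l\ne j$, the function $f_B$ puts $j$ before $l$ with probability greater than $1/2$. There is at most one such position. If there is none, it returns position 1.

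Let $Y_N(z)$ be the set of the $N$ positions of largest gain, with ties broken by position. If the cluster has fewer than $N$ items, $Y_N(z)$ contains all positions. Algorithm 1 learns a rule $L$ that keeps at most $N^2$ positions of a new cluster without seeing its gains. Its aim is to keep the choice of a score function whenever that choice lies in $Y_N$.

**Algorithm 1** Shortlist for the top $N$ ranks

*Require:* examples $z_1,\dots,z_{2n}$ and an integer $N\ge1$.

1. Set $m=\lceil\sqrt{dn}\,\rceil$.
2. Let $\mathcal H$ consist of the selectors $\mathrm{Vote}\big((c_i,f[c_i,Y_N(z_i)])_{i\in I}\big)$, over all $f\in\mathcal F$ and $I\subseteq\{1,\dots,m\}$ for which this sequence is realizable. Give each member weight 1.
3. For $t=1,\dots,n$:
   - For every cluster $c$, let $L^t(c)$ be the set of positions chosen by at least a fraction $1/N^2$ of the current weight.
   - Double the weight of every $h\in\mathcal H$ with $h(c_{n+t})\in Y_N(z_{n+t})\setminus L^t(c_{n+t})$.
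4. Return $L=L^t$ for a uniformly random $t\in\{1,\dots,n\}$.

### 5.2. Reranking with nested shortlists

Algorithm 2 learns shortlists at the scales $N_s=2^{2^s}$. It then chooses a score function together with a scale. Each enlargement of the shortlist is penalized according to how much it changes the gain. The scales are those of generic chaining (Talagrand, 2005), and the penalty is a multiscale relative of sample variance penalization (Maurer & Pontil, 2009). The universal constant $C_0$ comes from Lemma 3 in the Appendix.

**Algorithm 2** Reranking with nested shortlists

*Require:* examples $z_1,\dots,z_{3n}$ and a depth $N\ge1$.

1. Let $S\ge0$ be least with $N_S\ge\max(N,n/d)$.
2. Run Algorithm 1 on $z_1,\dots,z_{2n}$ with each of $N_0,\dots,N_S$. Let $L_s(c)$ be the union of $\{1\}$ and the shortlists obtained for $N_0,\dots,N_s$.
3. Write $R^f_s(z)=v_{f[c,L_s(c)]}$, $R^f_{-1}=0$ and $D_s=d\ln(2eN_s^2)$. Let $P_n$ denote the average over the last $n$ examples.
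4. Choose $f\in\mathcal F$ and $0\le s\le S$ to maximize
$$
J(f,s)=P_nR_s^f-C_0\sum_{t=0}^s\sqrt{\frac{D_t}{n}\,P_n\big|R_t^f-R_{t-1}^f\big|}.
$$
5. Return the selector $c\mapsto f[c,L_s(c)]$.

The shortlists are nested, and $|L_s(c)|\le2N_s^2$. The maximum in step 4 exists because $J$ takes finitely many values.

## 6. Theoretical justification

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 6.1. The minimax rate

**Theorem 1.** *Let $k\ge2$ and $n,d\ge1$, let $u$ be any profile, and let $\varepsilon^*$ be given by (2).*

*(a) For every class of dimension at most $d$, some learner has excess risk at most $C\varepsilon^*$ under every distribution.*

*(b) For linear functions on $\mathbb R^d$, $d\ge3$, every learner has excess risk at least $\varepsilon^*/72$ under some distribution.*

*(c) For every class of dimension $d$, every learner has excess risk at least $\frac1{32}\min\{\rho,\sqrt{\rho d/n}\}$ under some distribution.*

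Parts (a) and (b) determine the rate for linear rerankers, and the worst rate among all classes of dimension $d$. When $\sum_j u_j/j$ is bounded by a constant, parts (a) and (c) determine the rate for each individual class.

### 6.2. Justification for Algorithm 2

The main part of Theorem 1(a) follows from a more general statement. In it, the gains need not be a function of the ranks. They may be sentence-level metric scores, for example, shifted so that the worst item of each cluster has gain zero.

**Theorem 2.** *Let $1=u_1\ge u_2\ge\dots\ge0$. Suppose that clusters have arbitrary finite lengths, that gains are nonnegative, and that the $j$th largest gain in each cluster is at most $u_j$. Let $\mathcal F$ have dimension at most $d$, and let $n\ge d\ge1$. Then Algorithm 2 with depth $N$ has excess risk at most*

$$
C\left(u_{N+1}+\sqrt{\frac dn\sum_{j=1}^N\frac{u_j}{j}}+\frac{d\ln N}{n}\right).
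$$

### 6.3. Proper learners

Algorithm 2 prunes a cluster before scoring it, so it is not proper. In general a proper learner cannot match it.

**Theorem 3.** *For every $d\ge3$ and $k\ge2$, there is a finite class of linear functions on $\mathbb R^d$ with the following property. For every profile $u$ and every $n$, each proper learner has excess risk at least $\frac1{72}\min\{1,\sqrt{d\ln k/n}\}$ under some distribution.*

Maximizing the empirical gain attains this order by uniform convergence. The worst-case proper rate is therefore the same for all margin functions.

## 7. Examples and discussion

Table 1 evaluates (2) for $n\ge d$. In the last three rows the gain of rank $k$ is set to zero and $k$ tends to infinity. Constants in those rows may depend on $p$.

*Table 1.* Minimax excess risk, up to constant factors.

| Margin function | Gain $u_j$ | Rate |
|---|---|---|
| Best versus rest | $\mathbf 1[j=1]$ | $\sqrt{d/n}$ |
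| Reciprocal (Shen and Joshi) | $(1/j-1/k)/(1-1/k)$ | $\sqrt{d/n}$ |
| $r$-splitting, with $\rho=1-r/k$ | $\mathbf 1[j\le r]$ | $\min\{\rho,\sqrt{\rho d\ln(er)/n}\}$ |
| Equal gaps between ranks | $(k-j)/(k-1)$ | $\min\{1,\sqrt{d\ln k/n}\}$ |
| Fast logarithmic, $p>1$ | $(\log_2(j+1))^{-p}$ | $\sqrt{d/n}$ |
| Logarithmic | $1/\log_2(j+1)$ | $\sqrt{(d/n)\ln(en/d)}$ |
| Slow logarithmic, $0<p<1$ | $(\log_2(j+1))^{-p}$ | $(d/n)^{p/(1+p)}$ |

For the last three rows, $\rho$ tends to 1, and comparison with an integral shows that $K(\alpha)$ has order $1$, $\ln(e/\alpha)$ and $\alpha^{1-1/p}$ respectively. The general criterion is as follows.

**Corollary.** *Let $1=u_1\ge u_2\ge\cdots$ tend to zero, and use the profile $(u_1,\dots,u_{k-1},0)$ on clusters of length $k$. For linear functions on $\mathbb R^d$, $d\ge3$, the minimax excess risk is $O(\sqrt{d/n})$ uniformly in $k$ and $n$ if and only if $\sum_j u_j/j<\infty$.*

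*Proof.* If the series converges to $K_\infty$, then (2) gives $\varepsilon^*\le\sqrt{dK_\infty/n}$. Suppose it diverges, and fix $A>0$. There are $\alpha\le1/2$ and $k$ such that $\rho\ge1/2$ and $K(\alpha)\ge2A^2$. For $n\ge A^2d/\alpha^2$, the number $A\sqrt{d/n}$ belongs to the set in (2). Both directions now follow from Theorem 1. □

The criterion can also be read in terms of neighboring ranks. Let $H_j=1+\frac12+\dots+\frac1j$. Summation by parts gives

$$
\sum_{j\le k}\frac{u_j}{j}=\sum_{j<k}g(j,j+1)\,H_j .
$$

A unit of margin placed between ranks $j$ and $j+1$ thus costs about $\ln j$. The reciprocal margins distinguish every pair of ranks, yet their total cost is at most $\pi^2/6$. They define an objective that is statistically no harder than best versus rest, up to a constant.

## 8. Conclusions

We have determined the minimax excess risk of reranking for every profile of gains. The convergence of $\sum_j u_j/j$ identifies the margin functions under which long candidate lists carry no statistical cost.

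These results concern sample size. The algorithms search over the score class and are not computationally efficient, and the bounds use dimension rather than geometric margin. Theorem 3 uses a restricted set of weight vectors. We leave open whether a learner that returns an unrestricted weight vector can attain (2).

## Appendix

We write $P\varphi$ for the expectation of $\varphi(z)$ over a fresh example, and $\mathbb E$ for expectation over training. We use Dudley's (1967) entropy integral and two standard facts about a family of sets with VC dimension at most $d$:

- It has at most $(em/d)^d$ traces on any $m\ge d$ points (Sauer, 1972).
- For every finitely supported probability measure $Q$ and every $0<\gamma\le1$, it has a $\gamma$-net in $L_1(Q)$ of size at most $(C/\gamma)^d$ (Haussler, 1995).

### Three lemmas

**Lemma 1.** *Fix $f\in\mathcal F$ and a set $Z$ of examples. Draw $m$ examples, and let $h$ be Vote applied to the pairs $(c_i,f[c_i])$ with $z_i\in Z$. Then*

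$$
\mathbb E\,P\big(z\in Z,\ h(c)\ne f[c]\big)\le\frac{25d}{m+1}.
$$

*Proof.* Fix $m+1$ examples and let $I=\{i:z_i\in Z\}$. Let $U$ be the set of $i\in I$ for which Vote, trained on $I\setminus\{i\}$, does not return $f[c_i]$ on $c_i$. By exchangeability it suffices to prove $|U|\le25d$. We may assume $|U|\ge d$.

Let $B$ be a uniformly random subset of $I$. For each $i\in U$, there is a position $l_i$ that $f_B$ puts before $f[c_i]$ with probability at least $1/2$, conditionally on $i\notin B$. Fix these positions. For $f'\in\mathcal F$, let $E(f')$ be the set of $i\in U$ for which $f'$ puts $l_i$ before $f[c_i]$. Then $\mathbb E_B|E(f_B)|\ge|U|/4$.

The function $f_B$ selects $f[c_i]$ for all $i\in B$, so $E(f_B)\cap B=\emptyset$. Hence a fixed set $E$ equals $E(f_B)$ with probability at most $2^{-|E|}$. Each set $E(f')$ is determined by $|U|$ fixed comparisons. By Jensen's inequality and Sauer's lemma,

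$$
2^{|U|/4}\le\mathbb E_B\,2^{|E(f_B)|}\le\big|\{E(f'):f'\in\mathcal F\}\big|\le(e|U|/d)^d .
$$

So $x=|U|/d$ satisfies $x\le4\log_2(ex)$, which forces $x<25$. □

**Lemma 2.** *The output of Algorithm 1 satisfies $|L(c)|\le N^2$, and for every $f\in\mathcal F$,*

$$
\mathbb E\,P\big(f[c]\in Y_N(z)\setminus L(c)\big)\le C\left(\sqrt{\frac dn}+\frac{d\ln N}{n}\right)+\frac2N .
$$

*Proof.* The bound on the size is immediate. Note that $d\le m\le n$. The positions $f[c_i,Y_N(z_i)]$, $i\le m$, are determined by at most $mN^2$ comparisons. Therefore

$$
\log_2|\mathcal H|\le m+d\log_2(emN^2/d)\le3m+2d\log_2N .
$$

Let $Z=\{z:f[c]\in Y_N(z)\}$. On $Z$ we have $f[c,Y_N(z)]=f[c]$. So the selector $h$ of Lemma 1, built from $z_1,\dots,z_m$, belongs to $\mathcal H$.

In each round, the doubled selectors choose among at most $N$ positions, each carrying less than a fraction $1/N^2$ of the weight. The total weight thus grows by a factor of at most $1+1/N$. It follows that $h$ is doubled at most $\log_2|\mathcal H|+2n/N$ times. The example $z_{n+t}$ is independent of $(h,L^t)$, so taking expectations and dividing by $n$ gives

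$$
\mathbb E\,P\big(h(c)\in Y_N(z)\setminus L(c)\big)\le\frac{3m+2d\log_2N}{n}+\frac2N .
$$

If $f[c]\in Y_N(z)\setminus L(c)$, then either this last event occurs, or $z\in Z$ and $h(c)\ne f[c]$. Lemma 1 and the choice of $m$ finish the proof. □

The next lemma is a relative deviation bound. Its last term decreases with $M$, which will let us sum it over all scales.

**Lemma 3.** *Fix a rule $L$ with $1\le|L(c)|\le M$, and put $D=d\ln(eM)$. For $f\in\mathcal F$, let $\varphi_f(z)\in[-1,1]$ depend on $f$ only through the order that $f$ induces on $L(c)$. Let $P_n$ be the average over $n$ independent examples. For a universal constant $C_0$,*

$$
\mathbb E\sup_f\Big[(P_n-P)\varphi_f-C_0\sqrt{D\,P_n|\varphi_f|/n}\Big]_+\le C\Big(\frac Dn+\frac1M\sqrt{\frac Dn}\Big).
$$

*Proof.* Take a second independent sample $z'_1,\dots,z'_n$, with average $P'_n$, and condition on both samples. Put $a_f=(\varphi_f(z_i)-\varphi_f(z'_i))_{i\le n}$, and use the norm $\|a\|^2=\frac1n\sum_i a_i^2$. Then $\|a_f\|\le2$ and

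$$
\|a_f\|^2\le2(P_n+P'_n)|\varphi_f|. \tag{3}
$$

Let $Q$ be the law of the following pair of items. Choose one of the $2n$ examples uniformly, and then choose positions $j<l$ in $L(c)$ uniformly. If $L(c)$ is a singleton, use its item twice. Two different orders on $L(c)$ differ on some pair, so

$$
\|a_f-a_{f'}\|^2\le16M^2\,Q(f\text{ and }f'\text{ compare the pair differently}).
$$

By Haussler's bound, $\{a_f\}$ has a $\gamma$-net of size at most $(CM/\gamma)^{2d}$ for each $\gamma\le1$. Fix a $(1/M)$-net $\mathcal B$ with $\ln|\mathcal B|\le C_1D$, and let $b_f$ be a point of $\mathcal B$ nearest to $a_f$. For a vector $\xi$ of independent random signs, Dudley's bound gives

$$
\mathbb E_\xi\sup_f\frac{|\xi\cdot(a_f-b_f)|}{n}\le\frac C{\sqrt n}\int_0^{1/M}\sqrt{d\ln(CM/\gamma)}\,d\gamma\le\frac CM\sqrt{\frac Dn}.
$$

Put $C_2=\sqrt{2(C_1+1)}$. Integrating Hoeffding's inequality gives, for each $b\in\mathcal B$,

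$$
\mathbb E_\xi\Big[\frac{\xi\cdot b}{n}-C_2\sqrt{D/n}\,\|b\|\Big]_+\le\frac2{\sqrt n}\,e^{-(C_1+1)D}.
$$

The sum of these terms over $\mathcal B$ is at most $1/(M\sqrt n)$. Since $\|b_f\|\le\|a_f\|+1/M$, we obtain

$$
\mathbb E_\xi\sup_f\Big[\frac{\xi\cdot a_f}{n}-C_2\sqrt{D/n}\,\|a_f\|\Big]_+\le\frac CM\sqrt{\frac Dn}. \tag{4}
$$

Now remove the conditioning and define

$$
W=\sup_f\Big[(P_n-P)\varphi_f-C_2\sqrt{2D\,(P_n+P)|\varphi_f|/n}\Big]_+ .
$$

This expression is convex in $P$. By Jensen's inequality, replacing $P$ with $P'_n$ does not decrease its expectation. After this replacement the penalty is invariant under exchanging $z_i$ and $z'_i$. Random exchanges, (3) and (4) therefore give $\mathbb EW\le CM^{-1}\sqrt{D/n}$. The same bound holds for $W'$, defined with $-|\varphi_f|$ in place of $\varphi_f$.

By the definition of $W'$ and the inequality of arithmetic and geometric means,

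$$
(P-P_n)|\varphi_f|\le\tfrac12(P_n+P)|\varphi_f|+C_2^2D/n+W'.
$$

Hence $(P_n+P)|\varphi_f|\le4P_n|\varphi_f|+2C_2^2D/n+2W'$. Substituting into the definition of $W$ gives, for all $f$,

$$
(P_n-P)\varphi_f\le\sqrt8\,C_2\sqrt{D\,P_n|\varphi_f|/n}+C(D/n+W')+W .
$$

The lemma follows with $C_0=\sqrt8\,C_2$. □

### Proof of Theorem 2

Fix a comparator $f^*\in\mathcal F$. Put

$$
K_N=\sum_{j\le N}\frac{u_j}{j}\ge1,\qquad\beta=\sqrt{\frac dn}+\frac{d\,2^S}{n}.
$$

The choice of $S$ gives $2^S\le1+2\log_2N+2\log_2(n/d)$, so

$$
\beta\le C\big(\sqrt{d/n}+d\ln N/n\big). \tag{5}
$$

Also $D_t\le4d\,2^t$. In Steps 1 to 3 we condition on the shortlists.

*Step 1: the objective is a lower confidence bound.* For each $t\le S$, apply Lemma 3 to $\varphi_f=R^f_t-R^f_{t-1}$, with $L=L_t$ and $M=2N_t^2$. Let $W_t$ be the supremum appearing there. Summing over $t\le s$ shows that

$$
PR^f_s\ge J(f,s)-\sum_{t\le S}W_t\quad\text{for all }f\text{ and }s.
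$$

Since $\sum_t2^{t/2}N_t^{-2}$ converges, $\sum_{t\le S}\mathbb EW_t\le C\beta$. The algorithm maximizes $J$. So for any $s$ that does not depend on the last $n$ examples,

$$
\mathbb EV(\hat h)\ge\mathbb EJ(f^*,s)-C\beta. \tag{6}
$$

*Step 2: choosing the scale of the comparator.* Write $R=v_{f^*[c]}$ and $R_s=R^{f^*}_s$. Let

$$
A_s=\{z:f^*[c]\notin L_s(c)\},\qquad G_s=P(R\,\mathbf 1_{A_s}).
$$

Both are nonincreasing in $s$. Outside $A_s$ we have $R_s=R$. As gains are nonnegative, $(R-R_s)_+\le R\,\mathbf 1_{A_s}$. Consequently

$$
P(R_s-R)\ge-G_s,\qquad P|R_s-R|\le2G_s+P(R_s-R). \tag{7}
$$

Let $s^*$ be the first $s\le S$ with $PR_s\ge PR$, or $S$ if there is none. Put $X=[P(R_{s^*}-R)]_+$. In either case $PR_{s^*}\ge V(f^*)+X-G_S$.

For $s<s^*$ we have $P(R_s-R)<0$. So (7) and the triangle inequality give

$$
P|R_t-R_{t-1}|\le4G_{t-1}+X\,\mathbf 1[t=s^*]\qquad(1\le t\le s^*).
$$

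For $t=0$ the left side is at most 1. By Jensen's inequality,

$$
\mathbb EJ(f^*,s^*)\ge V(f^*)-G_S+\Big(X-C_0\sqrt{D_SX/n}\Big)-C\sqrt{\frac dn}\Big(1+\sum_{t=1}^S\sqrt{2^tG_{t-1}}\Big).
$$

The term involving $X$ is at least $-C_0^2D_S/(4n)\ge-C\beta$. With (6), this yields

$$
V(f^*)-\mathbb EV(\hat h)\le G_S+C\beta+C\sqrt{\frac dn}\sum_{t=1}^S\sqrt{2^tG_{t-1}}. \tag{8}
$$

*Step 3: summing over the scales.* Put $A_{S+1}=\emptyset$ and $p_t=P(A_t\setminus A_{t+1})$. These sets are disjoint, so $\sum_tp_t\le1$. Let

$$
\delta_t=P\big(f^*[c]\in Y_{N_t}(z)\setminus L_t(c)\big).
$$

On $A_t$, either the event defining $\delta_t$ occurs or $R\le u_{N_t+1}$. Thus

$$
G_s\le\sum_{t=s}^S(u_{N_t+1}p_t+\delta_t). \tag{9}
$$

Use subadditivity of the square root, exchange the sums, and apply the Cauchy–Schwarz inequality:

$$
\begin{aligned}
\sum_{s=1}^S\sqrt{2^sG_{s-1}}
&\le5\sum_{t=0}^S\Big(\sqrt{2^tu_{N_t+1}p_t}+\sqrt{2^t\delta_t}\Big)\\
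&\le5\Big(\sum_{t=0}^S2^tu_{N_t+1}\Big)^{1/2}+5\sum_{t=0}^S\sqrt{2^t\delta_t}.
\end{aligned}\tag{10}
$$

For $t\ge1$, monotonicity of $u$ gives

$$
\sum_{N_{t-1}\le j<N_t}\frac{u_j}{j}\ge2^{t-1}(\ln2)\,u_{N_t+1}.
$$

Use this for the terms with $t\ge1$ and $N_t\le N$. The term $t=0$ is at most $K_N$, and the remaining terms have $u_{N_t+1}\le u_{N+1}$. Therefore $\sum_{t\le S}2^tu_{N_t+1}\le4K_N+2^{S+1}u_{N+1}$, and

$$
\sqrt{\frac dn}\Big(\sum_{t=0}^S2^tu_{N_t+1}\Big)^{1/2}\le2\sqrt{\frac{dK_N}{n}}+u_{N+1}+\beta. \tag{11}
$$

*Step 4: averaging over the shortlists.* Lemma 2 gives $\mathbb E\delta_t\le C\beta+2/N_t$. Since $\sum_t\sqrt{2^t/N_t}$ converges and $d2^S/n\le\beta$,

$$
\sqrt{\frac dn}\ \mathbb E\sum_{t=0}^S\sqrt{2^t\delta_t}\le C\sqrt{\frac dn}\Big(1+\sqrt{2^S\beta}\Big)\le C\beta. \tag{12}
$$

Finally, (9) and $N_S\ge\max(N,n/d)$ give $\mathbb EG_S\le u_{N+1}+C\beta$. Insert this and (10)–(12) into (8), and use (5). Taking the supremum over $f^*$ proves the theorem. □

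### Proof of Theorem 1(a)

The uniformly random selector has excess risk at most $\rho$. This suffices if $\varepsilon^*=\rho$. It also suffices if $n<3d$, because then $\varepsilon^*\ge\min\{\rho,\sqrt{\rho d/n}\}\ge\rho/\sqrt3$.

Otherwise put $\alpha=\min(2\varepsilon^*,\rho)$. Since $\varepsilon^*<\alpha\le\rho$,

$$
d\rho K(\alpha)<n\alpha^2. \tag{13}
$$

It remains to find a learner with excess risk at most $C\alpha$.

*Case $\rho\ge1/3$.* Let $N$ be the number of ranks with $u_j\ge\alpha$. Then $u_{N+1}<\alpha$ and $K_N=K(\alpha)\ge\alpha\ln N$. By (13), $dK_N/n\le3\alpha^2$ and $d\ln N/n\le3\alpha$. Apply Theorem 2 with $\lfloor n/3\rfloor\ge\max(d,n/5)$ in place of $n$.

*Case $\rho<1/3$.* Both $u_j$ and $1/j$ are nonincreasing, so Chebyshev's sum inequality gives

$$
K(\alpha)\ge\sum_{j\le k}\frac{u_j-\alpha}{j}\ge(1-\rho-\alpha)H_k\ge H_k/3 .
$$

Put $D=d\ln(ek)\le2dH_k$. By (13), $\rho D/n\le6\alpha^2$, and hence $D/n\le6\alpha$.

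Let $\ell_f=1-v_{f[c]}$ and $U(f)=P_n\ell_f+C_0\sqrt{D\,P_n\ell_f/n}$. The learner returns a minimizer of $U$ if the minimum is at most $\rho$, and the uniform selector otherwise.

Apply Lemma 3 to $-\ell_f$, with the whole cluster as shortlist, and let $W$ be the supremum there. For any $f^*\in\mathcal F$, the returned selector has loss at most $\min\{U(f^*),\rho\}+W$. If $P\ell_{f^*}\ge\rho$, its expected excess over $f^*$ is at most $\mathbb EW$. If not, Jensen's inequality gives $\mathbb EU(f^*)\le P\ell_{f^*}+C_0\sqrt{\rho D/n}$. Since $1/k\le\rho\le\sqrt\rho$, in both cases the excess is at most

$$
C\big(\sqrt{\rho D/n}+D/n\big)\le C\alpha. \qquad\square
$$

### Tools for the lower bounds

We use the following form of Assouad's (1983) lemma.

**Lemma 4.** *For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ choose a group $i$ with probability $\pi_i$ and then draw an example from $Q_{i,\sigma_i}$. Suppose that $n\pi_i\,\mathrm{KL}(Q_{i,+}\|Q_{i,-})\le1/2$ for all $i$. Then for every randomized estimate $\hat\sigma$ based on $n$ examples, there is a $\sigma$ with $\sum_i\pi_i\Pr(\hat\sigma_i\ne\sigma_i)\ge1/4$.*

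*Proof.* Two laws of the sample that differ only in $\sigma_i$ have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every test between them thus has average error at least $1/4$. Average over uniform $\sigma$ and sum with weights $\pi_i$. □

For $1\le q\le k-1$ and $0<p<1$, define a distribution $\Pi(q,p)$ of ranks as follows:

- Position 1 receives rank 1 with probability $p$, and rank $k$ otherwise.
- Positions $2,\dots,q+1$, called *safe*, receive the $q$ best remaining ranks in uniformly random order.
- The other positions receive the remaining ranks in increasing order.

All safe positions have the same mean gain, and no later position has a larger one. Put

$$
a(q)=1-\frac{u_2+\dots+u_{q+1}}{q},\qquad b(q)=\frac{u_1+\dots+u_q}{q}.
$$

The mean gain of position 1 minus that of a safe position is

$$
p\,a(q)-(1-p)\,b(q). \tag{14}
$$

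Bounding the divergence of two Bernoulli laws by their $\chi^2$ divergence gives

$$
\mathrm{KL}\big(\Pi(q,p+\eta)\,\|\,\Pi(q,p-\eta)\big)\le\frac{8\eta^2}{p(1-p)}\quad\text{for }|\eta|\le\tfrac12\min(p,1-p). \tag{15}
$$

**Lemma 5.** *Let $c_1,\dots,c_m$ be clusters, where $c_i$ has $q_i$ safe positions. Suppose that for each $\sigma\in\{\pm1\}^m$, some $f_\sigma\in\mathcal F$ selects position 1 of $c_i$ when $\sigma_i=+1$, and a safe position when $\sigma_i=-1$. Write $a_i=a(q_i)$, $b_i=b(q_i)$ and $\Gamma=\sum_ia_ib_i$. If*

$$
0<\Delta\le\tfrac12\min_i\min(a_i,b_i)\qquad\text{and}\qquad16n\Delta^2\le\Gamma,
$$

*then every learner has excess risk at least $\Delta/4$ under some distribution.*

*Proof.* With probability $\pi_i=a_ib_i/\Gamma$, present $c_i$ with ranks drawn from

$$
\Pi\Big(q_i,\ \frac{b_i+\sigma_i\Delta}{a_i+b_i}\Big).
$$

The difference (14) equals $\sigma_i\Delta$. So $f_\sigma$ selects a position of largest mean gain in every group. Let $\hat\sigma_i=+1$ exactly when the learned selector chooses position 1 of $c_i$. Whenever $\hat\sigma_i\ne\sigma_i$, it loses at least $\Delta$ in group $i$.

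By (15), the divergence in group $i$ is at most $8\Delta^2/(a_ib_i)$. Multiplying by $n\pi_i$ gives at most $1/2$, and Lemma 4 applies. □

We also need a good number of safe positions. The function $b$ extends to $q=k$, is nonincreasing, and has $b(1)=1$ and $b(k)=1-\rho$. Moreover $a(q)\ge1-b(q+1)$. Let $q_*\le k-1$ be the least $q\ge1$ with $1-b(q+1)\ge\rho/2$. Then

$$
a(q)\ge\rho/2\quad\text{for }q_*\le q\le k-1,\qquad b(q_*)\ge1/2 . \tag{16}
$$

The second inequality is clear for $q_*=1$ and follows from minimality otherwise.

### Proof of Theorem 1(b) and (c)

We first construct clusters that read binary digits. Related geometric constructions were used against empirical risk minimizers by Daniely and Shalev-Shwartz (2014).

Let $I\ge1$ satisfy $2^{I-1}\le k-1$. Identify the digit 1 with $+1$ and the digit 0 with $-1$. For $\sigma\in\{\pm1\}^I$, let $\theta$ be the midpoint of the dyadic subinterval of $[0,1]$ whose first $I$ digits are $\sigma$. Put $w_\sigma=(\theta^2,\theta,1)$.

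For $i\le I$, the cluster $c_i^+$ consists of the following vectors of $\mathbb R^3$:

- Position 1 holds the zero vector.
- The next $2^{i-1}$ positions hold the vectors $(-1,s+t,-st)$, where $(s,t)$ runs over the dyadic intervals of length $2^{-i}$ on which the $i$th digit is 0.
- All remaining positions hold $(0,0,-1)$.

The item for $(s,t)$ has score $(\theta-s)(t-\theta)$. This is positive if $\theta\in(s,t)$ and negative otherwise, since $\theta$ is never an endpoint. Hence $w_\sigma$ selects position 1 when $\sigma_i=+1$, and one of the next $2^{i-1}$ positions when $\sigma_i=-1$.

In $\mathbb R^d$, repeat the construction in $\lfloor d/3\rfloor\ge d/5$ disjoint blocks of three coordinates. The signs in different blocks can be chosen independently.

*(b)* Put $\alpha=\varepsilon^*$. Let $I$ be the largest $i$ with $2^{i-1}\le k$ and $u_{2^{i-1}}\ge\alpha$. As $u_k=0$, we have $2^{I-1}\le k-1$. In every block, give $c_i^+$ the number $q_i=\max(q_*,2^{i-1})$ of safe positions. By (16) and $b(q)\ge u_q$,

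$$
a_i\ge\rho/2\ge\alpha/2,\qquad b_i\ge u_{2^{i-1}}/2\ge\alpha/2 .
$$

The ranks $2^{i-1}\le j<2^i$ contribute at most $u_{2^{i-1}}$ to $K(\alpha)$, and they contribute nothing for $i>I$. Summing over all blocks and using (2),

$$
\Gamma\ge\frac d5\cdot\frac\rho4\sum_{i\le I}u_{2^{i-1}}\ge\frac{d\rho K(\alpha)}{20}\ge\frac{n\alpha^2}{20}.
$$

Lemma 5 applies with $\Delta=\alpha/18$ and gives excess risk at least $\varepsilon^*/72$.

*(c)* Let $(x_i,x'_i)$, $i\le d$, be shattered pairs. Take $c_i=(x_i,x'_i,\dots,x'_i)$ and $q_i=q_*$. A function $f$ selects position 1 if $f(x_i)\ge f(x'_i)$, and position 2 otherwise. By (16), $\Gamma\ge d\rho/4$. Lemma 5 applies with $\Delta=\frac18\min\{\rho,\sqrt{\rho d/n}\}$. □

### Proof of Theorem 3

Use the preceding construction with $I=\lfloor\log_2(k-1)\rfloor+1\ge\ln k$. Over all blocks there are $m=\lfloor d/3\rfloor I\ge(d\ln k)/5$ digits, which we now index by $i$. Let $\mathcal F$ consist of the $2^m$ resulting linear functions $f_\sigma$.

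Define $c_i^-$ in the same way as $c_i^+$, using the intervals on which the digit is 1. For $\tau\in\{\pm1\}$, the function $f_\sigma$ selects position 1 of $c_i^\tau$ exactly when $\sigma_i=\tau$.

Take $q=k-1$, so that every position other than the first is safe. Write $a=a(q)$ and $b=b(q)$. For every profile,

$$
a+b=1+\frac1{k-1}\ge1.
$$

Put $\eta=\frac18\min\{1,\sqrt{m/n}\}$. Under $P_\sigma$, choose $i$ and $\tau$ uniformly, and present $c_i^\tau$ with ranks from $\Pi(k-1,\frac12+\tau\sigma_i\eta)$.

By (14), the mean gain of $f_{\hat\sigma}$ in group $i$ is $\frac12\hat\sigma_i\sigma_i\eta(a+b)$ plus a term that does not depend on $\hat\sigma$. Relative to $f_\sigma$, it therefore loses at least $\eta$ in each group with $\hat\sigma_i\ne\sigma_i$, and nothing in the others.

By (15), each group has divergence at most $32\eta^2$, and $32n\eta^2/m\le1/2$. Lemma 4 gives excess risk at least

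$$
\frac\eta4\ge\frac1{72}\min\Big\{1,\sqrt{\frac{d\ln k}{n}}\Big\}. \qquad\square
$$

## Notes

1. As usual, we assume that the suprema and selection rules in the proofs are measurable. The lower bounds use finitely supported distributions, and they remain valid when the learner sees the full permutation $y$.
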